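\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of Stochastic Models in Opinion Dynamics\\
without Positivity of the Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear Markov chains in which each state retains part of its
probability mass, according to a rule that depends on that mass alone, and
routes the rest over a network. Askarzadeh, Fu, Halder, Chen and Georgiou
proved that an interior fixed point of such a stochastic map is globally
attracting if the Jacobian is positive. We prove that every orbit converges to
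a fixed point whenever the retained mass is a continuous nondecreasing function
of the mass present. The routing may be a primitive stochastic matrix, or a
nonlinear map that satisfies their hypotheses at each total mass. Off-diagonal
entries of the Jacobian may be negative and of any size, and there may be many
fixed points. For linear routing and $C^1$ rules under which every occupied
state releases some mass, we give an explicit inequality that is necessary and
sufficient for convergence on all primitive networks built from the given rules
and unreinforced states. For the exponential and linear opinion models with a
common gain, we find the exact range of gains for which every primitive network
has a globally attracting fixed point.
\end{abstract}

\noindent{\bf Keywords:} stochastic maps, nonlinear Markov chains,
$\ell_1$-stability, opinion dynamics, reflected appraisal.

\section{Introduction}

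In models of reflected appraisal, the members of a group average their opinions
with weights that respond to the influence each member has acquired
\cite{JMFB,XLB,JFB}. The vector of influences evolves as a nonlinear Markov
chain \cite{Kol}. The basic question is whether it settles, and whether the
limit depends on the starting point.

Specifically, let $n\ge2$ and $\cS=\{p\in\mathbb R^n: p\ge0,\ \one^Tp=1\}$.
State $i$ has a continuous \emph{reinforcement rule} $r_i:[0,1]\to[0,1]$. When
it holds mass $x$, it retains $h_i(x)$ and releases $g_i(x)$, where
\[
h_i(x)=x\,r_i(x),\qquad g_i(x)=x-h_i(x).
\]
We write $h(p)=(h_i(p_i))_i$ and $g(p)=(g_i(p_i))_i$. Given a row-stochastic
matrix $C$, the lazy walk of \cite{AFHCG} is $p(t+1)=f(p(t))$ with
\begin{equation}\label{eq:lazy}
f(p)=h(p)+C^Tg(p).
\end{equation}
A \emph{primitive network} is a system \eqref{eq:lazy} with $C$ irreducible and
aperiodic. We also consider
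\begin{equation}\label{eq:general}
f(p)=h(p)+R(g(p)),
\end{equation}
where the routing $R$ is itself a nonlinear mass-preserving map.

The main theorem of Askarzadeh, Fu, Halder, Chen and Georgiou
\cite[Theorem 1]{AFHCG} concerns $C^1$ maps of $\cS$ whose Jacobian is
column-stochastic and has positive entries in the interior of $\cS$. Such a map
contracts $\ell_1$-distances, and an interior fixed point is globally
attracting. For \eqref{eq:lazy} with zero-diagonal $C$, even nonnegativity of
the Jacobian requires $0\le g_i'\le1$.

We show that the lower bound on $g_i'$ is not needed for convergence
(Theorem~\ref{thm:main}). This theorem is proved for \eqref{eq:general}, and the
global attractivity statement of \cite{AFHCG} is its special case $r_i\equiv0$.
For \eqref{eq:lazy} with $C$ irreducible, it shows that a positive
\emph{diagonal} of the Jacobian is enough (Corollary~\ref{cor:diag}). We then
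relax the upper bound on $g_i'$, for $C^1$ rules with $r_i<1$ on $(0,1]$
(Theorem~\ref{thm:over}). The resulting condition is necessary and sufficient
over the class of primitive networks that may contain unreinforced states
(Theorem~\ref{thm:iff}). For the four models of \cite{AFHCG}, with the same rule
$r$ at every state, a globally attracting fixed point exists on every primitive
network in the following ranges of $\gamma>0$.
\begin{center}
\begin{tabular}{c|c|c|l}
$r(x)$ & proved in \cite{AFHCG} & exact range & beyond that range\\ \hline
$1-e^{-\gamma x}$ & $\gamma\le1$ & $\gamma\le2$ &
 every orbit still converges\\
$e^{-\gamma x}$ & $\gamma\le1$ & $\gamma\le2$ & period two on some network\\
$\gamma x$ & $\gamma\le1/2$ & $\gamma<1$ & at $\gamma=1$ the vertices are fixed\\
$1-\gamma x$ & $\gamma\le1/2$ & $\gamma\le1$ & the map is not stochastic
\end{tabular}
\end{center}

Other general criteria for nonlinear Markov chains rest on
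$\ell_1$-contraction of monotone flows \cite{CLS}, or on estimates of Dobrushin
type that force a unique equilibrium \cite{But,Shc,Hsu}. The single rule
$r(x)=x$ is the modified DeGroot--Friedkin model of \cite{XLB}. Its convergence
is treated in \cite{JFB}, and in continuous time in \cite{CLBXB}; we claim no
novelty for that case. Our Lyapunov functions are a discrete form of the
entropies $\int\!\int^{u}\phi(g(s))\,ds$, with $\phi$ increasing, used for
forward-backward diffusion by Novick-Cohen and Pego \cite{NCP} and Plotnikov
\cite{Plo}. They are also related to the free energies in \cite{BDFR}. In
continuous time, convergence with a non-monotone $g$ is known for a scalar delay
equation \cite{CY} and for finitely many states coupled through their mean (see
\cite{PP}). Here time is discrete and the routing is directed and possibly
nonlinear. Oscillations are then possible, and we determine what excludes them.

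Section~\ref{sec:theory} contains the general results.
Sections~\ref{sec:exp} and~\ref{sec:lin} apply them to exponential and linear
rules, and Section~\ref{sec:end} lists what remains open.

\section{Signed $\ell_1$-distances and convergence}\label{sec:theory}

Inequalities between vectors are entrywise, and the \emph{mass} of $z$ is
$\one^Tz$. The set of limit points of an orbit is denoted by $\omega$. It is
nonempty and compact, and $f(\omega)\subset\omega$.

Let $M\subset[0,\infty)$ be an interval that contains the mass of $g(p)$ for all
$p\in\cS$. We require $M$ to have nonempty interior, except that $M=\{1\}$ is
allowed when all $r_i$ vanish. Put $K=\{z\ge0:\one^Tz\in M\}$. The routing is
assumed to satisfy the following.
\begin{itemize}
\item[(R1)] $R:K\to K$ is $C^1$ and preserves mass, and its Jacobian $dR$ is
column-stochastic.
\item[(R2)] The graph $\Gamma$ is strongly connected, where $j\to i$ is an edge
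if $\partial R_i/\partial z_j>0$ at every positive $z\in K$.
\item[(R3)] For each positive $k\in M$, $R$ has a positive fixed point $w(k)$ of
mass $k$. We set $w(0)=0$.
\end{itemize}
If $C$ is irreducible, then $R(z)=C^Tz$ qualifies with $M=[0,\infty)$ and
$w(k)=kc$, where $c=C^Tc$ is the positive stationary distribution. A map that
satisfies the hypotheses of \cite[Theorem 1(b)]{AFHCG} qualifies with $M=\{1\}$,
and $\Gamma$ is then complete, with all loops.

Averaging $dR$ over the segment from $w(k)$ to $z\in K$ gives
\begin{equation}\label{eq:mean}
R(z)-w(k)=A\,(z-w(k)),
\end{equation}
where $A$ is column-stochastic. If $k>0$, then $A_{ij}>0$ for every edge
$j\to i$. If moreover $R(z)=z$, then $z-w(k)$ is a multiple of the positive
Perron vector of $A$. Hence $w(k)$ is the only fixed point of $R$ with mass $k$,
each $w_i$ is strictly increasing, and $\|w(k)-w(k')\|_1=|k-k'|$.

For each \emph{level} $k\in M$ define, with $\sgn0=0$,
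\begin{equation}\label{eq:V}
V_k(p)=\sum_{i=1}^n\int_0^{p_i}\sgn\big(g_i(s)-w_i(k)\big)\,ds .
\end{equation}
This function is continuous and $|V_k|\le1$ on $\cS$. If the $g_i$ are strictly
increasing and $g(p^\star)=w(k)$, then $V_k(p)=\|p-p^\star\|_1-1$. In general,
$V_k$ is an $\ell_1$-distance in which lengths are counted with signs.

\begin{thm}\label{thm:main}
Let $f$ be as in \eqref{eq:general}, with (R1)--(R3), and let each $h_i$ be
nondecreasing. Suppose that $\Gamma$ is aperiodic, or becomes so when a loop is
added at every $i$ for which $h_i$ is strictly increasing. Then:
\begin{itemize}
\item[(a)] $V_k(f(p))\le V_k(p)$ for all $p\in\cS$ and $k\in M$.
\item[(b)] Every orbit converges to a fixed point. The fixed points are the
$p\in\cS$ with $g(p)=w(m)$ for some $m\in M$.
\item[(c)] If there is only one fixed point, it is globally attracting. This is
the case when every $g_i$ is strictly increasing.
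\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: dissipation.} Let $p'=f(p)$, $z=g(p)$, $z'=g(p')$ and $w=w(k)$.
Put $\ell_i(s)=z_i+s-p_i$. Since $p'-p=R(z)-z$,
\begin{equation}\label{eq:ell}
\ell_i(p_i)=z_i,\qquad \ell_i(p_i')=R_i(z),\qquad
\ell_i(s)-g_i(s)=h_i(s)-h_i(p_i).
\end{equation}
The integral of $\sgn(\ell_i(s)-w_i)$ from $p_i$ to $p_i'$ is
$|R_i(z)-w_i|-|z_i-w_i|$. Therefore
\begin{equation}\label{eq:diss}
V_k(p)-V_k(p')=e_0+\sum_{i=1}^ne_i,
\end{equation}
where
\[
e_0=\|z-w\|_1-\|R(z)-w\|_1,\qquad
e_i=\int_{p_i}^{p_i'}\big[\sgn(\ell_i(s)-w_i)-\sgn(g_i(s)-w_i)\big]ds .
\]
By \eqref{eq:mean}, $e_0\ge0$. By \eqref{eq:ell}, the integrand of $e_i$ is
nonnegative for $s>p_i$ and nonpositive for $s<p_i$. Thus $e_i\ge0$, and (a)
follows.

Call the step $p\mapsto p'$ \emph{neutral at level $k$} if $V_k(p')=V_k(p)$.
All terms of \eqref{eq:diss} then vanish, with two consequences.
\begin{itemize}
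\item[(N1)] If $R_i(z)>w_i$ then $z_i'\ge w_i$. If $R_i(z)<w_i$ then
$z_i'\le w_i$.
\item[(N2)] If $k>0$, $j\to i$ is an edge of $\Gamma$ and $z_j\ne w_j$, then
$R_i(z)-w_i$ has the sign of $z_j-w_j$.
\end{itemize}
For (N1), note that $z_i'=R_i(z)$ if $p_i'=p_i$. Otherwise the two signs in
$e_i$ agree almost everywhere between $p_i$ and $p_i'$, and we let $s\to p_i'$.
For (N2), $e_0=0$ means that no sum $\sum_jA_{ij}(z_j-w_j)$ in \eqref{eq:mean}
contains terms of opposite signs.

\emph{Step 2: limit points are fixed.} Fix an orbit $p(t)$. By (a), each $V_k$
is constant on $\omega$, so every step from a point of $\omega$ is neutral at
every level. Let $p\in\omega$, and let $k$ be interior to $M$, or $k=1$ if
$M=\{1\}$. We claim that for each edge $j\to i$, including the added loops,
\begin{equation}\label{eq:prop}
z_j\ne w_j(k)\quad\Longrightarrow\quad
\sgn(z_i'-w_i(k))=\sgn(z_j-w_j(k)).
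\end{equation}
If $M=\{1\}$, then $z'=R(z)$, no loops are added, and \eqref{eq:prop} is (N2).
Otherwise, suppose $z_j>w_j(k)$; the opposite case is symmetric. Choose $k'>k$
close to $k$, with $z_j>w_j(k')$. For an edge of $\Gamma$, (N2) and (N1) at
level $k'$ give $z_i'\ge w_i(k')>w_i(k)$.

For an added loop, $j=i$, assume that $z_i'\le w_i(k)$. Then $g_i(s)=w_i(k')$
for some $s$ strictly between $p_i$ and $p_i'$. As $h_i$ is strictly increasing,
\eqref{eq:ell} gives $\ell_i(s)\ne g_i(s)$. So some $k''$ close to $k'$ has
$w_i(k'')$ strictly between $\ell_i(s)$ and $g_i(s)$. By continuity, $e_i>0$ at
level $k''$, which contradicts neutrality. This proves \eqref{eq:prop}.

Choose $N$ so that any two states are joined by a walk of length exactly $N$ in
the augmented graph. By \eqref{eq:prop}, $z-w(k)$ cannot have entries of both
signs, since every entry of $g(f^N(p))-w(k)$ would then have both. Now let $m$
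be the mass of $z$. If $z\ne w(m)$, then $z-w(m)$ has entries of both signs, and
so does $z-w(k)$ for $k$ near $m$. Hence $g(p)=w(m)$, and so $f(p)=p$.

\emph{Step 3: the released masses converge.} Let $q\in\omega$, with
$g(q)=w(m)$. Suppose that $m<\sup M$, and take any $k_0\in(m,\sup M)$. For $s$
near $q_i$ we have $g_i(s)<w_i(k_0)$. So $q$ has a neighborhood $U$ in $\cS$ on
which $g(p)\le w(k_0)$ and, for all levels $k\ge k_0$ simultaneously,
\[
V_k(p)-V_k(q)=-\sum_i(p_i-q_i)=0 .
\]
The orbit visits $U$ at some time $T$, and infinitely often afterwards. By (a),
all steps from time $T$ on are neutral at all levels $k\ge k_0$.

If $t\ge T$ and $g(p(t))\le w(k_0)$, then $R(g(p(t)))\le w(k_0)<w(k)$ for
$k>k_0$, by \eqref{eq:mean}. So (N1) gives $g(p(t+1))\le w(k)$, and we may let
$k\downarrow k_0$. By induction, $g(p(t))\le w(k_0)$ for all $t\ge T$. Letting
$k_0\downarrow m$, we see that no point of $\omega$ has a level larger than $m$.
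This is also true if $m=\sup M$. Since $q$ was arbitrary, all points of $\omega$
have the same level $m$. Thus $g(p(t))\to w(m)$.

\emph{Step 4: the orbit converges.} By Step 3,
$p(t+1)-p(t)=R(g(p(t)))-g(p(t))\to0$. Suppose that
$a=\liminf p_i(t)<b=\limsup p_i(t)$. Every point of $[a,b]$ is then a limit
point of $p_i(t)$, so $g_i=w_i(m)$ on $[a,b]$. At level $m$, a step with
$p_i(t),p_i(t+1)\in[a,b]$ therefore has $e_i=|p_i(t+1)-p_i(t)|$. The sequence
$p_i(t)$ crosses the middle third of $[a,b]$ infinitely often, by steps that
tend to zero. So $V_m(p(t))\to-\infty$, which is impossible. Hence $p(t)$
converges.

A point $p$ is fixed exactly when $R$ fixes $g(p)$, which completes (b). For
(c), let the $g_i$ be strictly increasing, and let $g(p)=w(m)$ and $g(q)=w(m')$
with $m\le m'$. Then $p\le q$, and so $p=q$.
\end{proof}

\begin{remark}
With $r_i\equiv0$ we have $f=R$, and we recover the global attractivity in
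\cite[Theorem 1(b)]{AFHCG}. In general, for differentiable rules,
$df=\diag(h')+dR\,\diag(g')$. Since $g_j'$ has no lower bound, the off-diagonal
entries of $df$ can be arbitrarily negative. The contraction statement
\cite[Theorem 1(a)]{AFHCG} cannot extend to this setting, because there may be
several interior fixed points (Proposition~\ref{prop:exp1}). We claim no rate of
convergence.
\end{remark}

In the rest of the paper $f$ is the lazy walk \eqref{eq:lazy}, with $C$
irreducible. Its fixed points are the $p\in\cS$ with $g(p)$ proportional to $c$.
As above, there is at most one if the $g_i$ are strictly increasing. Self-loops
of $C$ can be absorbed into the rules. Put
\begin{equation}\label{eq:hat}
\theta_i=1-C_{ii}>0,\quad \hat g_i=\theta_ig_i,\quad
\hat h_i(x)=x-\hat g_i(x),\quad
\hat C_{ii}=0,\quad\hat C_{ij}=C_{ij}/\theta_i\ \ (j\ne i).
\end{equation}
Then $\hat C$ is irreducible and stochastic, and
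$f(p)=\hat h(p)+\hat C^T\hat g(p)$. We denote the stationary distribution of
$\hat C$ by $\hat c$.

\begin{cor}\label{cor:diag}
Let $C$ be irreducible and let the $r_i$ be $C^1$. If the diagonal entries of
the Jacobian of \eqref{eq:lazy} are positive in the interior of $\cS$, then
every orbit converges to a fixed point.
\end{cor}

\begin{proof}
These entries are $\hat h_i'(p_i)$, so every $\hat h_i$ is strictly increasing.
Apply Theorem~\ref{thm:main} to \eqref{eq:hat}.
\end{proof}

We next allow negative diagonal entries. The key observation is that
monotonicity of $h_i$ is needed only at the lowest levels that the orbit visits
in the long run.

\begin{lemma}\label{lem:local}
For an orbit of \eqref{eq:lazy}, with $C$ irreducible, let
$\lambda=\min_{q\in\omega}\min_jg_j(q_j)/c_j$. Suppose that there are
$\Lambda>\lambda$ and closed intervals $J_i\subset[0,1]$, containing $p_i(t)$
for all large $t$, such that
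\begin{equation}\label{eq:local}
h_i(y)\le h_i(x)\quad\text{whenever } x,y\in J_i,\ y<x,\ g_i(y)<\Lambda c_i .
\end{equation}
Suppose also that the graph of $C$ is aperiodic once a loop is added at each $i$
for which \eqref{eq:local} is always strict. Then the orbit converges.
\end{lemma}

\begin{proof}
Consider a step within $\prod_iJ_i$, and let $s$ lie between $p_i$ and $p_i'$.
If $s>p_i$, then either $g_i(p_i)<\Lambda c_i$ and $\ell_i(s)\ge g_i(s)$, or
else $\ell_i(s)>\Lambda c_i$. If $s<p_i$, then either $g_i(s)<\Lambda c_i$ and
$\ell_i(s)\le g_i(s)$, or else $g_i(s)\ge\Lambda c_i$. So at every level
$k<\Lambda$ the integrand of $e_i$ has the same sign as in Step 1. Thus Step 1
holds at these levels, on $\omega$ and along the orbit for large $t$. At a state
with an added loop, the same alternatives give $\ell_i(s)\ne g_i(s)$ whenever
$s\ne p_i$ and $g_i(s)<\Lambda c_i$. Hence \eqref{eq:prop} holds on $\omega$ for
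$0<k<\Lambda$.

Take $q\in\omega$ at which $\lambda$ is attained. If $g(q)\ne\lambda c$, then
$g(q)-kc$ has entries of both signs for some $k\in(\lambda,\Lambda)$, which
\eqref{eq:prop} excludes as in Step 2. So $g(q)=\lambda c$. Step 3, with
$\lambda<k_0\le k<\Lambda$ and $T$ large, gives $\limsup g(p(t))\le\lambda c$.
By the definition of $\lambda$, $g(p(t))\to\lambda c$. Step 4 at level $\lambda$
finishes the proof.
\end{proof}

Call a rule $r$ \emph{regular} if it is $C^1$ on $[0,1]$ and $r<1$ on $(0,1]$.
For $0\le y<x\le1$, write
\[
\sigma_i(y,x)=\frac{g_i(x)-g_i(y)}{x-y}.
\]
Theorem~\ref{thm:main} assumes $\sigma_i\le1$.

\begin{thm}\label{thm:over}
Consider a primitive network with regular rules. Let $G:[0,1]\to[0,\infty)$ be
continuous, strictly increasing and superadditive, with $g_i\le G$ for all $i$.
(The choice $G(x)=x$ is always available.) Suppose that for all $i$ and all
$0\le y<x\le1$,
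\begin{equation}\label{eq:cond}
\sigma_i(y,x)>1\quad\Longrightarrow\quad \sigma_i(y,x)\,G(1-x)<g_i(y).
\end{equation}
Then every orbit converges to a fixed point.
\end{thm}

\begin{proof}
We use the representation \eqref{eq:hat} and two facts. First,
\begin{equation}\label{eq:noover}
y<x,\ \ \hat g_i(y)\le G(1-x)\quad\Longrightarrow\quad
\hat h_i(y)\le\hat h_i(x),\ \text{ strictly if } C_{ii}>0 .
\end{equation}
This is clear if $\sigma_i\le1$. If $\sigma_i>1$, then
$\theta_i\sigma_ig_i(y)\le\sigma_iG(1-x)<g_i(y)$, so $\theta_i\sigma_i<1$.
Second, if $p\in\cS$ and $\hat g(p)\ge k\hat c$, then
\begin{equation}\label{eq:chain}
G(1-p_i)\ge\sum_{j\ne i}G(p_j)\ge\sum_{j\ne i}\hat g_j(p_j)
\ge\sum_{j\ne i}\hat C_{ji}\hat g_j(p_j)\ge k\hat c_i .
\end{equation}

Fix an orbit, and let
$\lambda=\min_{q\in\omega}\min_j\hat g_j(q_j)/\hat c_j$. We first show that
$\lambda>0$. Since $C$ is primitive and $g_i>0$ on $(0,1]$, we have $p(N)>0$ for
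some $N$. Choose $k>0$ so small that $\hat g_i>k\hat c_i$ on $[p_i(N),1]$ for
every $i$. Let $a_i$ be the largest solution of $\hat g_i(a_i)=k\hat c_i$. Then
$p(N)\ge a$. If $p\ge a$, then $\hat g(p)\ge k\hat c$, and \eqref{eq:chain} and
\eqref{eq:noover} give $\hat h_i(p_i)\ge\hat h_i(a_i)$. Thus
$f_i(p)\ge\hat h_i(a_i)+k\hat c_i=a_i$. So $p(t)\ge a$ for all $t\ge N$, and
$\lambda\ge k$.

Let $b_i=\max_{q\in\omega}q_i$. By \eqref{eq:chain},
$G(1-b_i)\ge\lambda\hat c_i$. For $\eta>0$, put $\Lambda=\lambda+\eta$ and
$J_i=[0,\min(1,b_i+\eta)]$. Suppose that for some $\eta$, \eqref{eq:local} holds
for $\hat g,\hat h,\hat c$ at every $i$, strictly when $C_{ii}>0$. The graph of
$\hat C$ with loops at those states is the graph of $C$, which is aperiodic. So
Lemma~\ref{lem:local} applies and the orbit converges.

Suppose instead that no $\eta$ works. For some $i$ there are then pairs
$y_\nu<x_\nu$ that violate the conclusion of \eqref{eq:noover} and converge to
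$y\le x\le b_i$, with $\hat g_i(y)\le\lambda\hat c_i$. By \eqref{eq:noover},
$\hat g_i(y_\nu)>G(1-x_\nu)$. In the limit,
\[
\lambda\hat c_i\ge\hat g_i(y)\ge G(1-x)\ge G(1-b_i)\ge\lambda\hat c_i .
\]
So equality holds throughout, and $x=b_i$.

Let $q\in\omega$ have $q_i=b_i$. Then \eqref{eq:chain}, with $p=q$ and
$k=\lambda$, consists of equalities. Since $\lambda>0$, for all $j\ne i$ we get
\[
\hat C_{ji}=1,\qquad G(q_j)=\hat g_j(q_j)=\lambda\hat c_j,\qquad\theta_j=1,
\]
the last because $\hat g_j\le\theta_jG$. In particular, only one point
$q\in\omega$ has $q_i=b_i$. Also $C_{ji}=1$ for all $j\ne i$, so aperiodicity
forces $C_{ii}>0$.

We have $\hat h_i(y)\ge\hat h_i(x)$ and $\hat g_i(y)=G(1-x)$, so the strict form
of \eqref{eq:noover} gives $y=x=b_i$. Thus $\hat g(q)=\lambda\hat c$, and $q$ is
fixed. The difference quotients of $\hat g_i$ on $[y_\nu,x_\nu]$ are at least
one, so $\hat g_i'(b_i)\ge1$. Hence $\hat g_i<\lambda\hat c_i$ just to the left
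of $b_i$, and no point of $\omega$ has its $i$th entry there. It follows that
$q$ is isolated in $\omega$.

Take a closed ball $B$ about $q$ with $B\cap\omega=\{q\}$, and an open ball
$B'\subset B$ about $q$ with $f(B'\cap\cS)\subset B$. For large $t$ the orbit
avoids the compact set $B\setminus B'$. It visits $B'$ infinitely often, so it
eventually stays in $B'$. Therefore $\omega=\{q\}$.
\end{proof}

Condition \eqref{eq:cond} with $G(x)=x$ cannot be weakened. Coppel \cite{Cop}
showed that all orbits of a continuous map of a compact interval converge unless
there is an orbit of period two. The next theorem is a counterpart for networks.

\begin{thm}\label{thm:iff}
Let $\mathcal R$ be a set of regular rules that contains the zero rule. The
following are equivalent.
\begin{itemize}
\item[(i)] On every primitive network with rules in $\mathcal R$, every orbit
converges.
\item[(ii)] No such network with $n\le3$ and at most one nonzero rule has an
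orbit of period two.
\item[(iii)] For every $r\in\mathcal R$ and all $0\le y<x\le1$, the slope
$\sigma=(g(x)-g(y))/(x-y)$ of $g(s)=s(1-r(s))$ satisfies
\[
\sigma\le1\qquad\text{or}\qquad\sigma\,(1-x)<g(y).
\]
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:over} shows that (iii) implies (i), and (i) clearly implies
(ii). Suppose that (iii) fails for $r,y,x$. Then $\theta=1/\sigma\in(0,1)$, and
\[
\mu:=x+\theta g(y)=y+\theta g(x)\le1 .
\]
Give state 1 the rule $r$, and all other states the zero rule. If $\mu=1$, take
$n=2$, $C_{12}=\theta$ and $C_{21}=1$. The first coordinate evolves by
$s\mapsto1-\theta g(s)$, which exchanges $x$ and $y$.

If $\mu<1$, write $x=\bar x+\tilde x$, $y=\bar x-\tilde x$,
$g(x)=\bar g+\tilde g$ and $g(y)=\bar g-\tilde g$. Then
$\tilde x=\theta\tilde g$, $\mu=\bar x+\theta\bar g$ and
$\bar g\ge\tilde g>0$. For small $\beta>0$, define $\alpha_2,\alpha_3$ by
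\[
\alpha_3\,\bar g\Big(\frac1\beta-\frac1{2-\beta}\Big)=1-\mu,\qquad
\alpha_2+\frac{\alpha_3}{2-\beta}=\theta .
\]
Both are positive and $\alpha_2+\alpha_3<1$, because $\alpha_3\to0$ as
$\beta\to0$. Put
\[
C=\begin{bmatrix}1-\alpha_2-\alpha_3&\alpha_2&\alpha_3\\1&0&0\\
\beta&0&1-\beta\end{bmatrix},\qquad
p^\pm=\Big(\bar x\pm\tilde x,\ \ \alpha_2(\bar g\mp\tilde g),\ \
\alpha_3\Big(\frac{\bar g}\beta\mp\frac{\tilde g}{2-\beta}\Big)\Big)^T .
\]
The matrix $C$ is primitive, and $p^\pm\in\cS$ by the choice of
$\alpha_2,\alpha_3$. Substitution gives $f_j(p^\pm)=p_j^\mp$ for $j=2,3$, and
conservation of mass gives it for $j=1$. So (ii) fails.
\end{proof}

When all states follow the same rule, a smaller $G$ may be available.

\begin{prop}\label{prop:common}
Let $r$ be a regular nonincreasing rule, with $g$ log-concave on $(0,1]$. Every
primitive network with $r_i=r$ for all $i$ has a globally attracting fixed point
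if and only if
\begin{equation}\label{eq:rank}
h(y)\le h(x)\quad\text{whenever }0\le y<x\text{ and }x+y\le1 .
\end{equation}
If \eqref{eq:rank} fails, some such network with $n\le3$ has an orbit of period
two.
\end{prop}

\begin{proof}
Since $1-r$ is nondecreasing and positive on $(0,1]$, $g$ is strictly increasing
and superadditive. So there is at most one fixed point, and we may take $G=g$ in
Theorem~\ref{thm:over}. Assume \eqref{eq:rank}, and let $\sigma(y,x)>1$. Then
$x+y>1$. Put $\Delta=x-y$, $y'=(1-\Delta)/2$ and $x'=(1+\Delta)/2$, so that
$1-x<y'<y$. Log-concavity, and \eqref{eq:rank} for the pair $y',x'$, give
\[
1+\frac{\sigma\Delta}{g(y)}=\frac{g(x)}{g(y)}\le\frac{g(x')}{g(y')}
\le1+\frac{\Delta}{g(y')} .
\]
Hence $\sigma g(1-x)<\sigma g(y')\le g(y)$, which is \eqref{eq:cond}.

Conversely, let $x+y\le1$ and $\theta=1/\sigma(y,x)\in(0,1)$. If $x+y=1$, take
$n=2$ and $C_{12}=C_{21}=\theta$. Then $f$ exchanges $(x,y)$ and $(y,x)$. If
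$u=1-x-y>0$, take $n=3$ and, for small $\alpha>0$,
\[
C_{12}=C_{21}=\theta-\frac\alpha2,\qquad C_{13}=C_{23}=\alpha,\qquad
C_{31}=C_{32}=\frac{\alpha\,(g(x)+g(y))}{2g(u)} .
\]
The diagonal completes the rows, and all entries are positive. At $p=(x,y,u)$ we
find $f_3(p)=u$ and $f_1(p)=x-\theta(g(x)-g(y))=y$. By symmetry, $f$ exchanges
$(x,y,u)$ and $(y,x,u)$.
\end{proof}

\section{Exponential reinforcement}\label{sec:exp}

We use the elementary inequality
\begin{equation}\label{eq:logmean}
\frac{\log x-\log y}{x-y}>\frac2{x+y},\qquad x,y>0,\ x\ne y .
\end{equation}

\subsection{Case $r(x)=1-e^{-\gamma x}$}

For $\gamma>1$, the discussion in \cite{AFHCG} exhibits several attracting
equilibria and anticipates more complicated behavior. In fact there are no
periodic or chaotic orbits at any gain.

\begin{prop}\label{prop:exp1}
Let $C$ be irreducible and $r_i(x)=1-e^{-\gamma_ix}$, with $\gamma_i>0$. Every
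orbit converges to a fixed point. If all $\gamma_i\le2$, the fixed point is
unique and globally attracting. For each common gain $\gamma>2$, some primitive
network has at least three interior fixed points.
\end{prop}

\begin{proof}
Each $h_i$ is strictly increasing, so Theorem~\ref{thm:main} gives convergence.
Fixed points are positive and satisfy $p_ie^{-\gamma_ip_i}=mc_i$. Let $p\ne q$
be fixed, and put $\delta=p-q$. Then $\log(p_i/q_i)-\gamma_i\delta_i$ does not
depend on $i$. Since $\one^T\delta=0$, we have $|\delta_i|\le\|\delta\|_1/2$. If
all $\gamma_i\le2$, it follows that
\[
\|\delta\|_1^2\ge\sum_i\gamma_i\delta_i^2=\sum_i\delta_i\log\frac{p_i}{q_i}
>\sum_i\frac{2\delta_i^2}{p_i+q_i}\ge\|\delta\|_1^2 ,
\]
by \eqref{eq:logmean} and Cauchy--Schwarz. This is a contradiction.

For $\gamma>2$, take $n=2$ and all $C_{ij}=1/2$. The point $(x,1-x)$ is fixed
when $\log\frac{x}{1-x}-\gamma(2x-1)=0$. The left side vanishes at $1/2$, with
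slope $4-2\gamma<0$. It tends to $-\infty$ at $0$ and to $+\infty$ at $1$, so it
has at least three zeros.
\end{proof}

The fixed-point equation here is of Curie--Weiss or logit type, for which the
uniqueness threshold $2$ is known (see, e.g., \cite{Wang}). What is new is the
convergence of \eqref{eq:lazy}, on both sides of that threshold.

\subsection{Case $r(x)=e^{-\gamma x}$}

\begin{prop}
Let $r_i(x)=e^{-\gamma x}$ for all $i$. If $0<\gamma\le2$, every primitive
network has a globally attracting fixed point. If $\gamma>2$, some primitive
network with $n\le3$ has an orbit of period two.
\end{prop}

\begin{proof}
The function $g(x)=x(1-e^{-\gamma x})$ is a product of positive concave
functions on $(0,1]$, hence log-concave. So Proposition~\ref{prop:common}
applies. For $y>0$, \eqref{eq:rank} reads $\log x-\log y\ge\gamma(x-y)$. It
holds for $\gamma\le2$ by \eqref{eq:logmean}. For $\gamma>2$ it fails when
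$1/\gamma<y<x\le1/2$.
\end{proof}

\section{Linear reinforcement}\label{sec:lin}

These rules take values in $[0,1]$ for $0<\gamma\le1$.

\subsection{Case $r(x)=\gamma x$}

\begin{prop}
Let $C$ be irreducible and $r_i(x)=\gamma_ix$, with $0<\gamma_i\le1$. Every
orbit converges to a fixed point. If all $\gamma_i<1$, the fixed point is unique
and globally attracting.
\end{prop}

\begin{proof}
Convergence follows from Theorem~\ref{thm:main}, since $h_i(x)=\gamma_ix^2$. Let
all $\gamma_i<1$, so that fixed points are positive. Suppose that $p\ne q$ are
fixed, and put $\delta=p-q$ and $x=q+\tau\delta$. Then
\begin{equation}\label{eq:bethe}
0=\sum_i\delta_i\log\frac{g_i(p_i)}{g_i(q_i)}
=\int_0^1\sum_i\delta_i^2\Big(\frac1{x_i}-\frac{\gamma_i}{1-\gamma_ix_i}\Big)d\tau
>\int_0^1\sum_i\delta_i^2\Big(\frac1{x_i}-\frac1{1-x_i}\Big)d\tau .
\end{equation}
The last integrand is nonnegative; this is the concavity of the Bethe entropy
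\cite{Von}. To check it, put $a=\sum_j\delta_j^2/x_j$. Cauchy--Schwarz applied
to $\delta_i=-\sum_{j\ne i}\delta_j$ gives
$\delta_i^2\le(1-x_i)(a-\delta_i^2/x_i)$, that is,
$\delta_i^2/(1-x_i)\le x_ia$. Summing over $i$ proves the claim, and
\eqref{eq:bethe} is then a contradiction.
\end{proof}

When all $\gamma_i=1$, every vertex of $\cS$ is fixed, so no fixed point is
globally attracting.

\subsection{Case $r(x)=1-\gamma x$}

\begin{prop}
Let $0<\gamma\le1$ and $r(x)=1-\gamma x$.
\begin{itemize}
\item[(i)] Every primitive network with $r_i=r$ for all $i$ has a globally
attracting fixed point.
\item[(ii)] The same holds for all primitive networks with rules in $\{r,0\}$ if
and only if $\gamma\le3/4$.
\end{itemize}
\end{prop}

\begin{proof}
Here $g(x)=\gamma x^2$ is log-concave and $\sigma(y,x)=\gamma(x+y)$. So
\eqref{eq:rank} holds, and (i) follows from Proposition~\ref{prop:common}. In
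(ii) all $g_i$ are strictly increasing, so there is at most one fixed point.
Condition (iii) of Theorem~\ref{thm:iff} reads
\[
\gamma(x+y)\le1\qquad\text{or}\qquad x+y<\tfrac34(x+y)^2+\tfrac14(x-y)^2 .
\]
It holds if $\gamma\le3/4$. If $\gamma>3/4$, it fails when $1/\gamma<x+y<4/3$
and $x-y$ is small.
\end{proof}

Thus, for $3/4<\gamma\le1$, a rule that is stable on every homogeneous primitive
network can be made to oscillate by states that do not reinforce at all.

\section{Concluding remarks and open directions}\label{sec:end}

The two kinds of negative Jacobian entries in \eqref{eq:lazy} play different
roles. Negative off-diagonal entries can create new equilibria, but they cannot
prevent convergence on an irreducible network while the diagonal is positive.
Negative diagonal entries can produce oscillations. For regular rules mixed with
unreinforced states, Theorem~\ref{thm:iff} says exactly when this happens on
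some primitive network.

Three questions are not settled here. The first is an exact criterion for
homogeneous networks without the shape assumptions of
Proposition~\ref{prop:common}. The second is the rate of convergence. The third
concerns the grouping models of \cite{AFHCG}, in which the mass retained at one
state depends on the masses at others. These models are in general not of the
form \eqref{eq:general}, and the functions \eqref{eq:V} would need a substitute.

\end{document}
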